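# Maximal angle between the semidefinite and nonnegative cones: trace, positive inertia, and the orders 6, 17 and 101

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be positive semidefinite and let $B$ be symmetric and entrywise nonnegative, both of order $n$ and of unit Frobenius norm. Seeger and Sossa showed that if $n\ge5$ and the angle between $A$ and $B$ is maximal, then $2\le\operatorname{rank}A\le n-2$ and $B$ has at least two positive eigenvalues. We bound the trace of $A$ and the number of positive eigenvalues of $B$ from below by explicit functions of the angle alone. The bounds hold for every pair, maximal or not, whose angle is at least $\arccos(-(5+\sqrt5)/10)\approx0.7575\pi$. Equality is characterized by a family of triangle-free strongly regular graphs. As a consequence, we find the maximal angle and all antipodal pairs in orders $6$, $17$ and $101$. For antipodal pairs of large order $n$, we show that $\operatorname{tr}A\sim n^{3/8}$ and that all but $O(n^{8/9})$ eigenvalues of $B$ are positive.

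**Keywords** Maximal angle · Antipodal pair · Cones of matrices · Inertia · Strongly regular graphs

**Mathematics Subject Classification** 15A18 · 15B48 · 05E30 · 52A40 · 90C26

## 1 Introduction

Hiriart-Urruty and Seeger (2010) asked for the largest angle between two copositive matrices. Goldberg and Shaked-Monderer (2014) showed that this angle tends to $\pi$ with the order, even if one matrix is required to be positive semidefinite and the other entrywise nonnegative. This paper studies the structure that a large angle imposes on two such matrices.

Equip the space of real symmetric matrices of order $n$ with $\langle A,B\rangle=\operatorname{tr}(AB)$. Let $\mathcal P_n$ be the positive semidefinite cone and $\mathcal N_n$ the entrywise nonnegative cone. We call $(A,B)\in\mathcal P_n\times\mathcal N_n$ a *unit pair* if $\|A\|=\|B\|=1$. The maximal angle $\Theta(\mathcal P_n,\mathcal N_n)$ is the largest value of $\arccos\langle A,B\rangle$ over unit pairs, and a pair attaining it is *antipodal*. We write $\nu_+(B)$ and $\nu_-(B)$ for the numbers of positive and negative eigenvalues of $B$.

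Goldberg and Shaked-Monderer (2014) proved that $\Theta(\mathcal P_n,\mathcal N_n)=3\pi/4$ for $2\le n\le4$, and that the pentagon gives a larger angle. The order five was treated by Q. Zhang (2021). We know of no published exact value for $n\ge6$. Numerical lower bounds appear in Seeger and Sossa (2016), de Oliveira et al. (2023) and Barbarino et al. (2025). For adjacency matrices of graphs, S. Zhang (2024, Corollary 1.17) gives an estimate that amounts to an upper bound on the angle in terms of $n$.

Our starting point is the list of necessary conditions for antipodality in Seeger and Sossa (2016, Theorem 4.7 and Proposition 4.11). For $n\ge5$, it gives
$$2\le\operatorname{rank}A=\nu_-(B)\le n-2,\qquad \nu_+(B)\ge2. \tag{1}$$
To state our improvement, associate with a unit pair the numbers
$$c:=-\langle A,B\rangle,\qquad r:=\frac{3c-2}{1-c}. \tag{2}$$
Assume that $c\ge c_0:=(5+\sqrt5)/10$. This is the value given by the pentagon, so the assumption holds for every antipodal pair of order $n\ge5$. We prove the following.

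(i) Whatever the order,
$$(\operatorname{tr}A)^2\ge r^3+3r^2+r,\qquad \nu_+(B)\ge r^4+5r^3+6r^2-r .$$
The cases of equality are characterized (Theorems 3.1 and 4.1).

(ii) One has
$$\cos\Theta(\mathcal P_6,\mathcal N_6)=-c_0,\qquad \cos\Theta(\mathcal P_{17},\mathcal N_{17})=-\tfrac34,\qquad \cos\Theta(\mathcal P_{101},\mathcal N_{101})=-\tfrac45,$$
and all antipodal pairs of these orders are described (Theorem 5.1).

(iii) For antipodal pairs with $n\to\infty$, the bounds $\nu_+(B)\ge2$ and $\operatorname{rank}A\le n-2$ in (1) improve to $\nu_+(B)=n-O(n^{8/9})$ and $\operatorname{rank}A=O(n^{8/9})$. Moreover, $\operatorname{tr}A\sim n^{3/8}$ (Theorem 5.4).

Two ideas are borrowed from spectral graph theory. The first is to combine $\operatorname{tr}B^3\ge0$ with the Cauchy–Schwarz inequality, as in Balla et al. (2023) and S. Zhang (2024). The second is the use of the Schur product theorem, which underlies the Krein conditions and their extension to regular graphs by Ihringer (2023). Our matrices have no regularity, and we link the two ideas by an inequality on triples of indices. Averaging over triples is familiar from the work of Bachoc and Vallentin (2008) on spherical codes.

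Section 2 proves a moment inequality for matrices with entries in $[0,1]$. Sections 3 and 4 derive the bounds on the trace and on the inertia. Section 5 applies them to antipodal pairs.

### 1.1 Preliminary material

Let $\Pi_K$ denote the projection onto a closed convex cone $K$. Thus $\Pi_{\mathcal N_n}(-A)$ has entries $\max\{0,-A_{ij}\}$, and $\Pi_{\mathcal P_n}(-B)$ is the negative spectral part of $B$. The next fact is in Goldberg and Shaked-Monderer (2014, Propositions 2 and 3).

**Proposition 1.1** *Let $(A,B)$ be a unit pair with $c>0$. Then $c<1$, and:*

(a) *$c\le\|\Pi_{\mathcal N_n}(-A)\|$, with equality if and only if $cB=\Pi_{\mathcal N_n}(-A)$.*

(b) *$c\le\|\Pi_{\mathcal P_n}(-B)\|$, with equality if and only if $cA=\Pi_{\mathcal P_n}(-B)$.*

*The bounds are attained on replacing $B$, respectively $A$, by the normalized projection.*

*Proof* If $c=1$, then $A=-B$ is positive semidefinite with nonpositive diagonal, so $A=0$, which is impossible. For (a), apply Cauchy–Schwarz to $c\le\langle\Pi_{\mathcal N_n}(-A),B\rangle$. Part (b) is analogous. □

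By (2), $c=(r+2)/(r+3)$. The condition $c\ge c_0$ means $r\ge r_0:=(\sqrt5-1)/2$. For $r\ge r_0$, put
$$N:=r(r+3),\quad s:=r(r+2),\quad k:=r^3+3r^2+r,\quad p:=r^4+5r^3+6r^2-r .$$
Then $k=r(N+1)$, $k+p=N^2$, $s=cN$ and $r=(1-c)N$. Both $k$ and $p$ increase strictly with $r$. From $p-1=(N+1)(s-1)$ one obtains
$$k+(p-1)r=ks,\qquad k^2+(p-1)r^2=k(N^2-s^2),\qquad k^3+(p-1)r^3=ks^3. \tag{3}$$
Let $\mathbf 1$ be the all-ones vector and $J=\mathbf 1\mathbf 1^T$.

**Definition 1.2** A *Krein graph* with parameter $r\ge r_0$ is a graph on $N^2$ vertices whose adjacency matrix $H$ satisfies
$$H^2=kI+r(r+1)(J-I-H). \tag{4}$$
Let $P$ be the orthogonal projector onto $\ker(H+sI)$. A *Krein pair* with parameter $r$ is a pair
$$A=\frac{WPW^T}{\sqrt k},\qquad B=\frac{WHW^T}{N\sqrt k}, \tag{5}$$
where $W$ is an entrywise nonnegative $n\times N^2$ matrix with $W^TW=I$.

Equation (4) describes a strongly regular graph with parameters $(N^2,k,0,r^2+r)$. The name follows Gavrilyuk and Makhnev (2005). We use the three graphs of Table 1. Each exists and is determined up to isomorphism by its parameters (cf. Brouwer and Van Maldeghem 2022).

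**Table 1** Three Krein graphs

| Graph | $r$ | $c$ | $k$ | $p$ | $N^2$ |
|---|---|---|---|---|---|
| Pentagon | $r_0$ | $c_0$ | 2 | 3 | 5 |
| Clebsch (degree 5) | 1 | $3/4$ | 5 | 11 | 16 |
| Higman–Sims | 2 | $4/5$ | 22 | 78 | 100 |

By (4), $H\mathbf 1=k\mathbf 1$ and $(H-rI)(H+sI)$ vanishes on $\mathbf 1^\perp$. Since $\operatorname{tr}H=0$, the first identity in (3) shows that $r$ and $-s$ have multiplicities $p-1$ and $k$. Hence (5) is a unit pair with $-\langle A,B\rangle=s/N=(r+2)/(r+3)$, and
$$(\operatorname{tr}A)^2=\nu_-(B)=k,\qquad \nu_+(B)=p. \tag{6}$$

## 2 A moment inequality for matrices with entries in $[0,1]$

Let $(t_{ij})$ be a symmetric matrix with entries in $[0,1]$, and let $w_i>0$ be weights with sum $1$. The symbol $\mathbb E$ denotes the average over independent indices with law $w$. For a function $f$ of one index, we write $\bar f=\mathbb Ef$ and $\operatorname{Var}f=\mathbb E(f-\bar f)^2$. Put
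$$m_\ell(i):=\sum_jw_jt_{ij}^\ell\quad(\ell=1,2,3),\qquad T:=\mathbb E\,t_{ij}t_{jl}t_{li}.$$

**Lemma 2.1** *One has $T\le\mathbb E\,[m_2^2+m_1(m_2-m_3)]$.*

*Proof* Consider the symmetric polynomial
$$F(x,y,z):=(x-yz)(y-z)^2+(y-xz)(x-z)^2+(z-xy)(x-y)^2 .$$
We order the variables, as in the usual proof of Schur's inequality. If $1\ge x\ge y\ge z\ge0$, then $x-yz\ge0$, $y-xz\ge0$ and $(x-z)^2\ge(x-y)^2$. Hence
$$F\ge(y+z)(1-x)(x-y)^2\ge0 .$$
On the other hand, $F=\sum(x^2y^2+x^2y-x^3y)-6xyz$, where the sum runs over the six ordered pairs of distinct variables. Substitute $(t_{ij},t_{jl},t_{li})$ and average. Any two of these entries share an index, so each of the six summands has mean $\mathbb E[m_2^2+m_2m_1-m_3m_1]$. □

For $0<\delta\le1/(1+\sqrt5)$, define
$$h:=\frac\delta{1-\delta},\qquad L:=\frac{1+2\delta}{4\delta},\qquad G:=\frac1{8\delta}-\frac7{16}.$$
The next proposition is the main technical step.

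**Proposition 2.2** *Suppose that $\bar m_2\ge2\delta h$ and that*
$$\bar m_1\bar m_3\ge L\bar m_2^{\,2}, \tag{7}$$
$$T\ge L\bar m_2^{\,2}+(1+G)\operatorname{Var}m_2. \tag{8}$$
*Then every $t_{ij}$ belongs to $\{\delta,1\}$, $m_1\equiv h$ and $m_2\equiv2\delta h$. Moreover, (7) and (8) are equalities.*

*Proof* Put $\alpha:=m_1-h$ and $\beta:=m_2-2\delta h$, so that $\bar\beta\ge0$. Define
$$e(i):=\sum_jw_j(1-t_{ij})(t_{ij}-\delta),\qquad \sigma(i):=\sum_jw_j(1-t_{ij})(t_{ij}-\delta)^2\ge0 .$$
Expanding gives
$$e=(1+\delta)\alpha-\beta,\qquad m_2-m_3=\sigma+2\delta e+\delta^2(1-m_1). \tag{9}$$
We estimate from both sides the mean of
$$R:=\alpha\sigma+2\delta\alpha e-\delta^2\alpha^2-G\beta^2 .$$

*Step 1: a lower bound for $\bar R$.* Inequality (7) can be written as
$$\bar m_3\ge(1+2\delta)(\bar m_2-\delta\bar m_1)+D,\qquad D:=\frac{L(\bar\beta-2\delta\bar\alpha)^2}{\bar m_1}.$$
Since $\sigma=-m_3+(1+2\delta)m_2-\delta(2+\delta)m_1+\delta^2$, this says
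$$\bar\sigma+D\le-\delta(1-\delta)\bar\alpha .$$
In particular, $\bar\alpha\le0$ and $\bar m_1\le h$. By (9), $|\bar e|\le\frac{1+\delta}{2\delta}(\bar\beta-2\delta\bar\alpha)$. Therefore
$$D\ge\frac{(1+2\delta)(1-\delta)}{(1+\delta)^2}\,\bar e^{\,2}\ge\frac12\bar e^{\,2},$$
and so
$$\bar\sigma+\tfrac12\bar e^{\,2}\le-\delta(1-\delta)\bar\alpha. \tag{10}$$

Next, Lemma 2.1, (8) and $L-1\ge G$ give
$$\begin{aligned}\mathbb E[m_1(m_2-m_3)]&\ge(L-1)\bar m_2^{\,2}+G\operatorname{Var}m_2\\&\ge\delta(1-2\delta)h^2+(1-2\delta)h\bar\beta+G\,\mathbb E\beta^2 .\end{aligned}$$
By (9) and the identity $\delta(1-h)=(1-2\delta)h$,
$$m_1(m_2-m_3)=\delta(1-2\delta)h^2+h[\sigma+\delta(3-\delta)\alpha-2\delta\beta]+R+G\beta^2 .$$
Hence $\bar R\ge h[-\delta(3-\delta)\bar\alpha-\bar\sigma+\bar\beta]$. Put $K:=2\delta/(1-\delta)^2$, so that $h(3-\delta)/(1-\delta)=K+h$. Then (10) yields
$$\bar R\ge K\bar\sigma+\tfrac12(K+h)\bar e^{\,2}+h\bar\beta. \tag{11}$$

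*Step 2: a pointwise upper bound for $R$.* We claim that there are constants $C_1,C_2\ge0$ with
$$R\le C_1\sigma+2C_2e^2,\qquad C_1+C_2<K,\qquad 2C_2\le K+h. \tag{12}$$

*Case 1: $\delta\le1/4$.* The identity
$$(1-t)(t-\delta)^2+t(t-3\delta)^2=\delta^2+(1-4\delta)(t^2-2\delta t)$$
implies $\sigma\le\delta^2+(1-4\delta)(\beta-2\delta\alpha)$. With $y:=(1-4\delta)\beta+4\delta^2\alpha$, this reads
$$2\delta(1-2\delta)\alpha\le\delta^2+y-\sigma .$$
Multiply by $\sigma$ and use $\sigma(y-\sigma)\le y^2/4$. By Cauchy–Schwarz, $y^2\le(1-2\delta)[(1-4\delta)\beta^2+8\delta^3\alpha^2]$. It follows that
$$\alpha\sigma\le\frac{\delta}{2(1-2\delta)}\,\sigma+\frac{1-4\delta}{8\delta}\,\beta^2+\delta^2\alpha^2 .$$
Since $G=\frac{1-4\delta}{8\delta}+\frac1{16}$ and $\alpha=(e+\beta)/(1+\delta)$, we get
$$R\le\frac{\delta\sigma}{2(1-2\delta)}+\frac{2\delta(e^2+e\beta)}{1+\delta}-\frac{\beta^2}{16}\le\frac{\delta\sigma}{2(1-2\delta)}+\frac{2\delta(1+9\delta)}{(1+\delta)^2}\,e^2 .$$
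Now $(1+4\delta)(1-2\delta)\ge1$ and $(\frac54+4\delta)(1+2\delta)\ge1+9\delta$. So the first inequality of (12) holds with
$$C_1=\delta(\tfrac12+2\delta),\qquad C_2=\delta(\tfrac54+4\delta).$$
The bounds $K\ge\delta(2+4\delta+6\delta^2)$ and $h\ge\delta(1+\delta+\delta^2)$ give the other two:
$$K-C_1-C_2\ge\delta(\tfrac14-2\delta+6\delta^2)>0,\qquad K+h-2C_2\ge\delta(\tfrac12-3\delta+7\delta^2)>0 .$$

*Case 2: $1/4<\delta\le2/7$.* For any $\delta$, Cauchy–Schwarz gives $e^2\le(1-m_1)\sigma=(1-h-\alpha)\sigma$. Hence
$$R\le(1-h)\sigma-(e-\delta\alpha)^2-G\beta^2. \tag{13}$$
In the present range, $G\ge0$, $1-h<2/3$ and $K>8/9$. Take $C_1=2/3$ and $C_2=0$.

*Case 3: $\delta>2/7$.* Now $G<0$. Put $u:=1/\delta\ge1+\sqrt5$. Then
$$-G\,\frac{1+(1+\delta)^2}{\delta^2}=\frac{(7-2u)(2u^2+2u+1)}{16}\le\frac{15}{16}, \tag{14}$$
because the numerator decreases for $u\ge3$ and equals $15$ at $u=1+\sqrt5$. By (9), $\delta\beta=e-(1+\delta)(e-\delta\alpha)$. Cauchy–Schwarz and (14) thus give $-G\beta^2\le e^2+(e-\delta\alpha)^2$, and (13) yields $R\le(1-h)\sigma+e^2$. Since $1-h<3/5$ and $K>28/25$, we may take $C_1=3/5$ and $C_2=1/2$. This proves (12).

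*Step 3: comparison.* The array $g_{ij}:=(1-t_{ij})(t_{ij}-\delta)$ is symmetric and has row means $e(i)$. Therefore
$$0\le\mathbb E\,(g_{ij}-e(i)-e(j)+\bar e)^2=\mathbb Eg_{ij}^2-2\,\mathbb Ee^2+\bar e^{\,2}.$$
As $\mathbb Eg_{ij}^2\le\bar\sigma$, we have $2\,\mathbb Ee^2\le\bar\sigma+\bar e^{\,2}$. Averaging the first inequality of (12) now gives
$$\bar R\le(C_1+C_2)\bar\sigma+C_2\bar e^{\,2}.$$
Together with (11) and the rest of (12), this forces $\bar\sigma=\bar\beta=0$.

Thus every $t_{ij}$ lies in $\{\delta,1\}$, and $e\equiv\sigma\equiv0$. Consequently $\beta=(1+\delta)\alpha$ and
$$R=-[\delta^2+G(1+\delta)^2]\alpha^2 .$$
The bracket is positive: this is clear if $G\ge0$, and follows from (14) otherwise. Since $\bar R\ge0$ by (11), we obtain $\alpha\equiv\beta\equiv0$.

Finally, (9) gives $m_3\equiv\delta(1+2\delta)h$. So (7) is an equality, and Lemma 2.1 gives $T\le L\bar m_2^{\,2}$, which is equality in (8). □

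## 3 The angle versus the trace of $A$

For a unit matrix $A\in\mathcal P_n$, the number $(\operatorname{tr}A)^2$ is at most $\operatorname{rank}A$, and it can be much smaller. The next theorem therefore also bounds the rank. The stronger statement about the trace is what Section 4 needs.

**Theorem 3.1** *Let $(A,B)$ be a unit pair of any order with $c\ge c_0$. Then*
$$(\operatorname{tr}A)^2\ge k,$$
*with equality if and only if $(A,B)$ is a Krein pair.*

*Proof* Krein pairs give equality by (6). Write $\tau:=\operatorname{tr}A$, and regard $\varphi(c):=\sqrt k$ as a function of $c$. It is smooth, with $\varphi'>0$.

Suppose that some unit pair of order $n$ has $c\ge c_0$ and $\tau\le\varphi(c)$. Let $(A,B)$ be any minimizer of $\tau-\varphi(c)$ on the compact set of unit pairs of order $n$ with $c\ge c_0$. Then $\tau\le\sqrt k$. It suffices to show that $\tau=\sqrt k$ and that $(A,B)$ is a Krein pair. Indeed, the minimum is then zero, and every pair giving equality is a minimizer.

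*Step 1: optimality conditions.* Since $\varphi$ is strictly increasing, Proposition 1.1(a) gives
$$cB_{ij}=\max\{0,-A_{ij}\}. \tag{15}$$
Now fix $B$ and replace $A$ by $XAX^T/\|XAX^T\|$, with $X$ near $I$. At $X=I$, the derivatives of $c$ and $\tau$ in a direction $Y$ are
$$\dot c=-2\operatorname{tr}[Y(AB+cA^2)],\qquad \dot\tau=2\operatorname{tr}[Y(A-\tau A^2)].$$
The Fritz John conditions for the constraint $c\ge c_0$ provide $\mu_0,\mu_1\ge0$, not both zero, with $\mu_0(\dot\tau-\varphi'(c)\dot c)=\mu_1\dot c$ for all $Y$. Thus $\dot c=\theta\dot\tau$ for all $Y$, where $0\le\theta\le1/\varphi'(c)$. With $Z:=A-\tau^{-1}I$ and $d:=c-\theta\tau$, this means
$$AB=-A(c\tau^{-1}I+dZ). \tag{16}$$
In particular, $A$ and $B$ commute.

Put $\eta:=(r+3)\theta\tau$. Since $dr/dc=(r+3)^2$ and $\tau\le\sqrt k$,
$$0\le\eta\le\frac{2r(r^2+3r+1)}{(r+3)(3r^2+6r+1)}\le\eta_0:=\frac{6r+1}{9(r+2)}. \tag{17}$$
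After clearing denominators, the last inequality is $3r^3+3r^2+r+3\ge0$.

*Step 2: a matrix with entries in $[0,1]$.* If $A_{ii}=0$, then the $i$-th row of $A$ vanishes, and by (15) so does that of $B$. We discard such indices; they will give zero rows of $W$. Define
$$w_i:=\frac{A_{ii}}\tau,\qquad a_{ij}:=\frac{A_{ij}}{\sqrt{A_{ii}A_{jj}}},\qquad b_{ij}:=\frac{B_{ij}}{\sqrt{A_{ii}A_{jj}}},\qquad t_{ij}:=a_{ij}+b_{ij}.$$
Then $(a_{ij})$ is a Gram matrix of unit vectors. If $a_{ij}\ge0$, then $b_{ij}=0$ and $t_{ij}=a_{ij}$. If $a_{ij}<0$, then $a_{ij}=-cb_{ij}$ and
$$0<t_{ij}=(1-c)b_{ij}\le(1-c)/c<1 .$$
So Section 2 applies. Take $\delta:=1/(N+1)$, which is admissible since $N\ge\sqrt5$. With $\gamma(x):=1-3x+3x^2>0$, we have
$$h=\frac1N,\qquad L=\frac{\gamma(c)}{4(1-c)^2},\qquad 1+G=\frac{2r^2+6r+11}{16}.$$
Writing $S:=A+B$, we also have
$$m_2(i)=\frac{(S^2)_{ii}}{\tau A_{ii}},\qquad T=\frac{\operatorname{tr}S^3}{\tau^3},\qquad \bar m_2=\frac{2(1-c)}{\tau^2}\ge\frac{2(1-c)}k=2\delta h. \tag{18}$$

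*Step 3: verification of (7).* In both sign cases, $t_{ij}^3=a_{ij}^3+\gamma(c)b_{ij}^3$. By the Schur product theorem, $(a_{ij}^3)$ is positive semidefinite along with $(a_{ij})$. Hence $\mathbb Ea\ge0$ and $\mathbb Ea^3\ge0$. By Cauchy–Schwarz,
$$\bar m_1\bar m_3=(\mathbb Ea+\mathbb Eb)\big(\mathbb Ea^3+\gamma(c)\mathbb Eb^3\big)\ge\gamma(c)(\mathbb Eb^2)^2=\frac{\gamma(c)}{\tau^4}=L\bar m_2^{\,2}. \tag{19}$$
Equality requires $\mathbb Ea=0$.

*Step 4: verification of (8).* Note that $\operatorname{tr}(AZ)=0$, and put $V:=\operatorname{tr}(AZ^2)\ge0$. From (16) and $A=\tau^{-1}I+Z$,
$$\operatorname{tr}S^3-\operatorname{tr}B^3=\operatorname{tr}[A(A^2+3AB+3B^2)]=\frac{\gamma(c)}\tau+\gamma(d)V .$$
Since $\operatorname{tr}B^3\ge0$, it follows that
$$T\ge L\bar m_2^{\,2}+\gamma(d)V/\tau^3. \tag{20}$$

By (15), $(AB)_{ii}=-c(B^2)_{ii}$. Hence $(S^2)_{ii}=(A^2)_{ii}+(2-1/c)(AB)_{ii}$. Substituting (16) gives
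$$m_2(i)-\bar m_2=\kappa\,\frac{(AZ)_{ii}}{\tau A_{ii}},\qquad \kappa:=1-(2-1/c)d .$$
Cauchy–Schwarz for the semidefinite form $A$ gives $(AZ)_{ii}^2\le A_{ii}(AZ^2)_{ii}$. Therefore $\operatorname{Var}m_2\le\kappa^2V/\tau^3$. In view of (20), it remains to check that $\gamma(d)/\kappa^2\ge1+G$.

Since $d=(r+2-\eta)/(r+3)$,
$$\frac{\gamma(d)}{\kappa^2}=\frac{r^2+3r+3-3(r+1)\eta+3\eta^2}{\big(2+\frac{r+1}{r+2}\eta\big)^2}.$$
This decreases in $\eta$ on $[0,\eta_0]$, because $\eta_0<2/3<(r+1)/2$. By (17), it is at least its value at $\eta_0$. That value is $3(r+2)^2U_1/U_2^2$, where
$$U_1=27r^4+135r^3+378r^2+525r+307,\qquad U_2=24r^2+79r+73 .$$
The required inequality now follows from the identity
$$48(r+2)^2U_1-(2r^2+6r+11)U_2^2=144r^6+624r^5+670r^4+446r^3+1055r^2+896r+325 .$$

*Step 5: identification of the pair.* Proposition 2.2 applies. It gives $\bar m_2=2\delta h$, so $\tau=\sqrt k$ by (18). Equality in (19) gives $\mathbb Ea=0$. Also $T=L\bar m_2^{\,2}$, so $V=0$ by (20). This means that $\sqrt k\,A$ is an orthogonal projector.

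One has $t_{ij}=1$ exactly when the $i$-th and $j$-th unit Gram vectors coincide. This is an equivalence relation, and $a_{ij}$ and $b_{ij}$ depend only on the classes of $i$ and $j$. Between different classes, $t_{ij}=\delta$. A class of total weight $\omega$ therefore satisfies $\delta+(1-\delta)\omega=h$, that is, $\omega=N^{-2}$. So there are $N^2$ classes.

Let $W$ have one column for each class, with entry $N\sqrt{w_i}$ at the indices $i$ of that class and zero elsewhere. Then $W^TW=I$. Let $P$ and $H$ be the matrices indexed by the classes with entries $ka_{ij}/N^2$ and $kb_{ij}/N$. Then (5) holds and $P$ is an orthogonal projector. From $\mathbb Ea=0$ we get $P\mathbf 1=0$.

Every nonzero $b_{ij}$ equals $\delta/(1-c)=N/k$, and $b_{ii}=0$. So $H$ is the adjacency matrix of a graph. Moreover,
$$H+NP=\frac kN\big(\delta J+(1-\delta)I\big)=(1-c)J+rI .$$
It follows that $H\mathbf 1=k\mathbf 1$, that $H$ acts as $r-N=-s$ on the range of $P$, and that it acts as $r$ on $\ker P\cap\mathbf 1^\perp$. Thus $(H-rI)(H+sI)$ is a multiple of $J$. Its diagonal entries are $k-rs=r(r+1)$, and this gives (4). □

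## 4 The angle versus the inertia of $B$

The trace bound controls the sum of the positive eigenvalues of $B$. We now turn it into a bound on their number.

**Theorem 4.1** *Let $(A,B)$ be a unit pair of any order with $c\ge c_0$. Then*
$$\nu_+(B)\ge p,\qquad \nu_-(B)\ge k. \tag{21}$$
*Equality holds in either inequality if and only if $(A,B)$ is a Krein pair. If $cA=\Pi_{\mathcal P_n}(-B)$, and in particular if the pair is antipodal, then*
$$\nu_+(B)\ge p+s(s-1)\left(\frac{\operatorname{tr}A}{\sqrt k}-1\right). \tag{22}$$

*Proof* Assume first that $cA=\Pi_{\mathcal P_n}(-B)$, and write $\tau=\operatorname{tr}A$. By Theorem 3.1,
$$\nu_-(B)=\operatorname{rank}A\ge\tau^2\ge k .$$

Let $x_i$ be the positive eigenvalues of $N\sqrt k\,B$, and let $-y_j$ be its negative eigenvalues. The $y_j$ are the nonzero eigenvalues of $s\sqrt k\,A$. Hence
$$\sum y_j=s\sqrt k\,\tau,\qquad \sum y_j^2=ks^2,\qquad \sum x_i^2=k(N^2-s^2).$$
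Write $\sum x_i=ks+u$. Since $\operatorname{tr}B\ge0$, we have $\sum x_i\ge\sum y_j$, so
$$u\ge ks\,(\tau/\sqrt k-1)\ge0. \tag{23}$$
Since $\operatorname{tr}B^3\ge0$, Cauchy–Schwarz gives
$$\sum x_i^3\ge\sum y_j^3\ge\frac{(ks^2)^2}{ks+u}\ge ks^3-s^2u .$$
Put $\Delta:=\nu_+(B)-p$. Using (3), we obtain
$$\sum(x_i-r)^2=(k-r)^2-2ru+r^2\Delta, \tag{24}$$
$$\sum(x_i-r)^3\ge(k-r)^3+(3r^2-s^2)u-r^3\Delta. \tag{25}$$

We claim that $k\Delta\ge(s-1)u$. If $r\Delta\ge2u$, then $k\Delta\ge2(N+1)u\ge(s-1)u$. Otherwise, (24) shows that $x_i-r\le k-r$ for all $i$. Hence $\sum(x_i-r)^3\le(k-r)\sum(x_i-r)^2$. Inserting (24) and (25) gives
$$kr^2\Delta\ge(r^2+2kr-s^2)u=r^2(s-1)u,$$
and the claim follows.

As $s>1$, the claim and (23) prove (22), and hence (21). Equality in either part of (21) forces $\tau^2=k$, so the pair is a Krein pair by Theorem 3.1.

For a general unit pair, replace $A$ by the normalization of $\Pi_{\mathcal P_n}(-B)$. By Proposition 1.1(b), this either changes nothing or strictly increases $c$. In the latter case $k$ and $p$ strictly increase, so both inequalities in (21) are strict for the original pair. Finally, Krein pairs give equality by (6). □

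## 5 Antipodal pairs

### 5.1 The orders 6, 17 and 101

The two bounds in (21) can be rounded up separately. Thus every unit pair with $c\ge c_0$ satisfies
$$\lceil k\rceil+\lceil p\rceil\le\operatorname{rank}B\le n. \tag{26}$$
In particular, exceeding the angle of a Krein graph takes at least two more rows than the graph has vertices.

**Theorem 5.1** *Suppose that there is a Krein graph with parameter $\rho$, and let $v$ be its number of vertices. Every unit pair of any order with $\operatorname{rank}B\le v+1$ satisfies*
$$c\le\frac{\rho+2}{\rho+3},$$
*with equality exactly for the Krein pairs with parameter $\rho$. In particular,*
$$\Theta(\mathcal P_n,\mathcal N_n)=\begin{cases}\arccos\big(-\frac{5+\sqrt5}{10}\big)&\text{if } n\in\{5,6\},\\[2pt] \arccos(-3/4)&\text{if } n\in\{16,17\},\\[2pt] \arccos(-4/5)&\text{if } n\in\{100,101\}.\end{cases}$$
*The antipodal pairs of these orders are exactly the Krein pairs of the pentagon, the Clebsch graph and the Higman–Sims graph, respectively.*

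*Proof* Suppose that $r\ge\rho$. By Theorem 4.1,
$$\nu_+(B)\ge p(r)\ge p(\rho),\qquad \nu_-(B)\ge k(r)\ge k(\rho).$$
The numbers $p(\rho)$ and $k(\rho)$ are integers with sum $v$, whereas $\nu_+(B)+\nu_-(B)\le v+1$. So one of the two chains consists of equalities. Hence $r=\rho$ and $(A,B)$ is a Krein pair. Conversely, Krein pairs with parameter $\rho$ attain the bound and exist in every order $n\ge v$. The remaining statements follow from Table 1. □

This confirms the numerical estimates for $n=6$ and $n=17$ in Seeger and Sossa (2016, Table 2).

*Example 5.2* The columns of $W$ in (5) have disjoint supports. For $n=6$, the antipodal pairs are therefore given, up to a simultaneous permutation of rows and columns, by
$$B=\frac1{\sqrt{10}}\begin{bmatrix}0&1&0&0&x&y\\1&0&1&0&0&0\\0&1&0&1&0&0\\0&0&1&0&x&y\\x&0&0&x&0&0\\y&0&0&y&0&0\end{bmatrix},\qquad A=\frac1{c_0}\Pi_{\mathcal P_6}(-B),$$
where $x,y\ge0$ and $x^2+y^2=1$.

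*Example 5.3* The circulant matrix with first row $(0,3,0,0,2,0,0,3)$ has squared norm $176$. Its negative eigenvalues are $-4$ and $-2-3\sqrt2$, the latter twice. So an antipodal pair of order $8$ satisfies
$$c^2\ge\frac{60+24\sqrt2}{176}>\Big(\frac{27}{37}\Big)^2,$$
that is, $r>0.7$. Since $k(0.7)>2$ and $p(0.7)>4$, every such pair has $\operatorname{rank}A=3$ and $\nu_+(B)=5$. By (26), a unit pair of order $7$ has $r<0.7$. Hence $\Theta(\mathcal P_7,\mathcal N_7)<\Theta(\mathcal P_8,\mathcal N_8)$. Our results do not determine either of these two angles.

### 5.2 Large orders

We use two published results. First, Goldberg and Shaked-Monderer (2014, Section 5) construct, for each prime power $q$, a unit pair of order $(q+1)(q^3+1)$ with $c=\sqrt{q^2+1}/(q+1)$. Second, for all large $x$ the interval $[x-x^{0.525},x]$ contains a prime (Baker et al. 2001).

**Theorem 5.4** *Let $(A,B)$ be an antipodal pair of $(\mathcal P_n,\mathcal N_n)$. As $n\to\infty$, the following hold with absolute implied constants:*

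(a) *$\nu_+(B)=n-O(n^{8/9})$.*

(b) *$\operatorname{tr}A=n^{3/8}\big(1+O(n^{-1/9})\big)$.*

(c) *$n^{3/4}\big(1-O(n^{-1/9})\big)\le\operatorname{rank}A=O(n^{8/9})$.*

(d) *If $n=(q+1)(q^3+1)$ with $q$ a prime power, then $q^3-O(q^2)\le\operatorname{rank}A\le2q^3+O(q^2)$.*

*Proof* Let $q$ be a prime power with $(q+1)(q^3+1)\le n$. Padding the pair of Goldberg and Shaked-Monderer with zeros shows that
$$r+3=\frac1{1-c}\ge\frac{(q+1)\big(q+1+\sqrt{q^2+1}\big)}{2q}\ge q+\frac32. \tag{27}$$
On the other hand, (26) gives $r^4\le N^2\le n$.

Take for $q$ the largest prime not exceeding $n^{1/4}-1$. Since $(1-0.525)/4>1/9$, we obtain $r=n^{1/4}(1+O(n^{-1/9}))$. Hence $k=n^{3/4}(1+O(n^{-1/9}))$, and both $p$ and $s(s-1)$ equal $n(1+O(n^{-1/9}))$.

Part (a) now follows from $p\le\nu_+(B)\le n$. Theorem 3.1 and (22) give
$$0\le\frac{\operatorname{tr}A}{\sqrt k}-1\le\frac{n-p}{s(s-1)}=O(n^{-1/9}),$$
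which proves (b). Since $\operatorname{rank}A=\nu_-(B)$, Theorem 4.1 gives $k\le\operatorname{rank}A\le n-p$, and (c) follows.

For (d), apply (27) with the given $q$. Then $r\ge q-3/2$, so $k\ge q^3-O(q^2)$ and $p\ge q^4-q^3-O(q^2)$. It remains to substitute $n=q^4+q^3+q+1$ into $k\le\operatorname{rank}A\le n-p$. □

*Remark 5.5* The proof shows that $(\operatorname{tr}A)^2/k\to1$ and $\nu_+(B)/p\to1$ along antipodal pairs. So both bounds in (i) are asymptotically sharp as the angle tends to $\pi$, whether or not further Krein graphs exist.
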